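\documentclass[a4paper,11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dist}{dist}

\title[Saddle representation of nonexpansive functions]{Saddle representation of nonexpansive functions and application to compact zero-sum games}
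\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Akian, Gaubert and Hochart represented every positively homogeneous function that is nonexpansive for a weak Minkowski norm as a minimax of nonexpansive linear forms. In their game, one player sees the move of the other. We show that the moves can be made simultaneous, with a pure saddle point, and we find the smallest closed set of nonexpansive forms that serves for all such functions. Our main result determines when, on $\R^n$, the game can also be given compact action spaces and a separately continuous payoff: this happens exactly when the function is lexicographically smooth in the sense of Nesterov. The weak norm is preserved if its dual ball is strictly convex. Otherwise it is preserved up to an arbitrarily small loss, which cannot be avoided in general. We deduce an axiomatic characterization of the Shapley operators of compact games with uniformly positive transitions.
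\end{abstract}

\maketitle

\section{Introduction}

In the standard model of a zero-sum stochastic game with $n$ states, the players move simultaneously, and the value is computed by iterating the Shapley operator
\begin{equation}\label{eq:Shapley}
  F_i(x)=\val_{A_i\times B_i}\Big\{r_i^{ab}+\sum_{j=1}^n P_{ij}^{ab}x_j\Big\} \enspace .
\end{equation}
The action spaces $A_i$ and $B_i$ are compact metric spaces, the payments and the transition probabilities are bounded and separately continuous in $(a,b)$, and $\val$ is the value in mixed actions. Such an operator preserves the order and commutes with the addition of constants. If the payments vanish, it is also positively homogeneous.

For games with perfect information and arbitrary action spaces, these axioms are known to be complete. Kolokoltsov~\cite{Kol92} proved this for games with payments, and Akian, Gaubert and Hochart~\cite{AGH18} for games without payments. The latter authors work on any topological vector space $V$. Let $q$ be a continuous sublinear function on $V$, and let $P$ be the set of its linear minorants. Their main theorem states that $f:V\to\R$ is positively homogeneous and satisfies $f(x)-f(y)\leq q(x-y)$ exactly when
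\begin{equation}\label{eq:AGH}
  f(x)=\min_{z\in V}\;\max_{p\in P_z}\;\ip{p}{x} \enspace ,\qquad P_z:=\{p\in P\mid \ip{p}{z}\leq f(z)\} \enspace .
\end{equation}

Later work has refined formulas of this type in two ways. In decision theory, Chandrasekher, Frick, Iijima and Le Yaouanq~\cite{CFIL22} identified the smallest closed convex set of priors needed for a given function with its Clarke differential at the origin. Closer to our subject, Gorokhovik and Trafimovich~\cite{GT18} showed that a continuous positively homogeneous function on $\R^n$ has a {\em saddle representation}: a single two-index family of linear forms yields it both as an inf-sup and as a sup-inf. The family can be taken bounded for Lipschitz functions, additively separable for differences of sublinear functions, and finite for piecewise linear functions (see also~\cite{Ovc02}). Outside the last two cases, their construction gives no continuity in the indices, so it does not produce a game of the form~\eqref{eq:Shapley}.

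There is in fact an obstruction. By a theorem of Mills~\cite{Mil56}, extended to compact games by Rosenberg and Sorin~\cite{RS01}, the value has directional derivatives, and these are again values of games. Hence all its iterated directional derivatives exist. Nesterov~\cite{Nes05}, whose aim was a calculus for nonsmooth optimization, called such functions {\em lexicographically smooth}. They include the Lipschitz functions that are convex, or differentiable, or semialgebraic, and their compositions.

We first strengthen~\eqref{eq:AGH}, under the same hypotheses, to a saddle representation by forms lying on the $1$-skeleton of $P$, and we prove that no point of this skeleton can be left out (Theorem~\ref{thm:skeleton}). We then prove our main result, Theorem~\ref{thm:main}, which is a converse to the theorem of Mills. A positively homogeneous nonexpansive function on $\R^n$ is the value of a compact game if and only if it is lexicographically smooth, and the game can then be chosen to have pure saddle points. The forms can be taken in $P$ when $P$ is strictly convex, and in any neighborhood of $P$ in general. Example~\ref{ex:loss} shows that $P$ itself does not always suffice.

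As an application, we characterize the operators~\eqref{eq:Shapley} whose transition probabilities are bounded away from zero, without payments (Corollary~\ref{cor:free}) and with payments (Corollary~\ref{cor:pay}).

\section{Preliminary results}

As in~\cite{AGH18}, a {\em weak Minkowski norm} on a real topological vector space $V$ is a convex and positively homogeneous function $q:V\to\R$, which we always assume continuous. A function $f$ is {\em nonexpansive} if $f(x)-f(y)\leq q(x-y)$ for all $x,y$. The set $P$ of linear forms dominated by $q$ is nonempty, convex and weak* compact. If $f$ is positively homogeneous and nonexpansive, then~\eqref{eq:AGH} gives
\begin{equation}\label{eq:two}
  \forall y,z\in V,\quad \exists p\in P:\qquad \ip{p}{y}\geq f(y),\quad \ip{p}{z}\leq f(z) \enspace .
\end{equation}
On $\R^n$, we write $|\cdot|$ for the Euclidean norm. We call $P$ {\em strictly convex} if it has nonempty interior and its boundary contains no nontrivial segment.

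Let $f'(x;\cdot)$ denote the one-sided directional derivative. A Lipschitz function $f$ on $\R^n$ is {\em lexicographically smooth} if, for every finite sequence of vectors $v_1,v_2,\dots$, the functions $f_0=f$ and $f_i=f_{i-1}'(v_i;\cdot)$ are everywhere defined. This class is closed under translations, directional differentiation and composition~\cite{Nes05}.

A {\em compact game} consists of two compact metric spaces $A,B$ and a bounded, separately continuous map $\pi:A\times B\to\R^n$. For a parameter $x$, the payoff is $\ip{\pi(a,b)}{x}$, and the first player maximizes. The game is a {\em saddle representation} of $f$ if
\begin{equation}\label{eq:saddle}
  f(x)=\max_{a\in A}\min_{b\in B}\ip{\pi(a,b)}{x}=\min_{b\in B}\max_{a\in A}\ip{\pi(a,b)}{x} \enspace ,\quad\forall x\in\R^n \enspace .
\end{equation}
By the theorems of Fubini and of dominated convergence, the mixed extension of a compact game is a compact game. By the minimax theorem~\cite{Sio58}, it is a saddle representation of the value in mixed actions.

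\begin{lemma}\label{lem:criterion}
Let $f:\R^n\to\R$ be continuous, and let $\pi$ be a bounded, separately continuous map from a product of two compact Hausdorff spaces to $\R^n$. Suppose that there are points $a_v,b_v$ such that
\begin{equation}\label{eq:criterion}
  \ip{\pi(a_v,b_w)}{v}\geq f(v),\qquad \ip{\pi(a_v,b_w)}{w}\leq f(w) \enspace ,\quad\forall v,w\in\R^n \enspace .
\end{equation}
Then $f$ has a saddle representation by a compact game with forms in the range of $\pi$.
\end{lemma}

\begin{proof}
Let $A_0$ and $B_0$ be the closures of $\{a_v\mid v\in\mathbb Q^n\}$ and $\{b_v\mid v\in\mathbb Q^n\}$. Given $x$, take cluster points $a,b$ of $a_v,b_v$ as a rational $v$ tends to $x$. Separate continuity gives $\ip{\pi(a,\cdot)}{x}\geq f(x)$ on $B_0$ and $\ip{\pi(\cdot,b)}{x}\leq f(x)$ on $A_0$. Now identify two points $a,a'$ of $A_0$ when $\pi(a,\cdot)=\pi(a',\cdot)$ on $B_0$, and do the same in $B_0$. Each quotient is compact, and its points are separated by countably many continuous functions, so it is metrizable. The induced map is separately continuous.
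\end{proof}

We shall obtain separately continuous maps from the double limit condition of Grothendieck~\cite{Gro52}. Let $X$ be a set. A map $K$ from $X\times X$ to a compact metric space is {\em stable} if, for all ultrafilters $\cU,\cV$ on $X$,
\[
  K(\cU,\cV):=\lim_{x\to\cU}\lim_{y\to\cV}K(x,y)=\lim_{y\to\cV}\lim_{x\to\cU}K(x,y) \enspace .
\]
On the compact space $\beta X$ of ultrafilters, the first iterated limit is continuous in $\cU$ and the second in $\cV$. So a stable map has a separately continuous extension to $\beta X\times\beta X$. Functions of $x$ alone or of $y$ alone are stable, and so are continuous functions of finitely many stable maps.

\section{Representation theorems}

\subsection{Saddle representation of positively homogeneous nonexpansive functions}

The {\em $1$-skeleton} $\sk P$ is the set of $p\in P$ for which $\{r\mid p+r\in P,\ p-r\in P\}$ is contained in a line. For a polytope, it is the union of the vertices and the edges. The first assertion below combines~\eqref{eq:AGH} with the idea, taken from~\cite{GT18}, of choosing one form for each pair of actions.

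\begin{theorem}\label{thm:skeleton}
Let $q$ be a weak Minkowski norm on a real topological vector space $V$.
\begin{enumerate}
\item A function $f:V\to\R$ is positively homogeneous and nonexpansive if and only if there is a map $\pi:V\times V\to\sk P$ such that, for all $x\in V$,
\[
  f(x)=\max_{y\in V}\inf_{z\in V}\ip{\pi(y,z)}{x}=\min_{z\in V}\sup_{y\in V}\ip{\pi(y,z)}{x} \enspace .
\]
\item Let $S\subset P$ be weak* closed. If every such $f$ can be written as $\inf_a\sup_{s\in S_a}\ip{s}{\cdot}$ with sets $S_a\subset S$, then $S\supset\sk P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The condition is clearly sufficient. Conversely, let $\pi(y,z)$ be an extreme point of $P_z$ at which $\ip{\cdot}{y}$ is maximal on $P_z$. The set of $r$ with $\pi(y,z)\pm r\in P$ is convex and symmetric. If it were not contained in a line, it would contain some $r\neq0$ with $\ip{r}{z}=0$, contradicting extremality. So $\pi(y,z)\in\sk P$. By~\eqref{eq:two}, we have $\ip{\pi(x,z)}{x}\geq f(x)\geq\ip{\pi(y,x)}{x}$ for all $y,z$, so $(x,x)$ is a saddle point.

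(2) Suppose that $p\in\sk P\setminus S$. Choose $u\in V$ such that $\ip{r}{u}\neq0$ whenever $r\neq0$ and $p\pm r\in P$. Then $p$ is an extreme point of both sets $P^\pm=\{s\in P\mid\pm\ip{s-p}{u}\geq0\}$. By Milman's converse of the Krein--Milman theorem, $p$ lies outside the closed convex hull of each set $S^\pm=S\cap P^\pm$. Hence there are $y,z\in V$ with $\ip{s-p}{y}\geq1$ on $S^+$ and $\ip{s-p}{z}\leq-1$ on $S^-$. Apply the hypothesis to $f=\ip{p}{\cdot}$. Evaluating at $y$, we find an index $a$ with $S_a\cap S^+=\emptyset$. Then $S_a\subset S^-$, which gives $f(z)\leq f(z)-1$, a contradiction.
\end{proof}

\subsection{Directional derivatives of the value}

The next lemma is the result of~\cite{Mil56,RS01} mentioned in the introduction. We include its proof because Example~\ref{ex:loss} uses the argument.

\begin{lemma}\label{lem:Mills}
A function with a saddle representation by a compact game is lexicographically smooth.
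\end{lemma}

\begin{proof}
Fix $x$. Let $D^+(v)$ and $D^-(v)$ be the upper and lower limits of $(f(x+tv)-f(x))/t$ as $t\downarrow0$. Let $a_v$ be a cluster point of actions $a^t$ that are optimal at $x+tv$, along a sequence of $t$ realizing $D^+(v)$. Define $b_w$ in the same way with $D^-(w)$. By separate continuity, $a_v$ and $b_w$ are optimal at $x$. Therefore $t\ip{\pi(a^t,b_w)}{v}\geq f(x+tv)-f(x)$, and so $\ip{\pi(a_v,b_w)}{v}\geq D^+(v)$. Likewise $\ip{\pi(a_v,b_w)}{w}\leq D^-(w)$. Taking $v=w$ shows that $f'(x;\cdot)$ exists. This function satisfies~\eqref{eq:criterion}, so the argument can be repeated.
\end{proof}

\subsection{Construction of a stable kernel}\label{sec:construction}

In this subsection, $P\subset\R^n$ is strictly convex and contained in the unit ball, and $f$ is positively homogeneous, nonexpansive and lexicographically smooth.

We must choose the form in~\eqref{eq:two} in a stable way. When $y$ tends to $z$, the two constraints degenerate into a constraint involving $f'(z;\cdot)$. The same problem must therefore be solved for all the derivatives of $f$, coherently in the base point. To do so, we let each player zoom in on $f$, and we compare what the two players see. The induction is on the dimension of the lineality space of the derivative, as in the dimension reduction arguments of geometric measure theory~\cite{Whi97}.

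\subsubsection*{Zooms and cones}
Let $\cL$ be the set of nonexpansive functions on $\R^n$ that vanish at $0$. It is compact for the metric $d(g,\tilde g)=\sup_z|g(z)-\tilde g(z)|/(1+|z|^2)$, which is at most $1$. Put
\[
  \sigma_tg=e^tg(e^{-t}\,\cdot\,),\qquad \tau_vg=g(v+\cdot\,)-g(v) \enspace .
\]
Then $\sigma_t\tau_v=\tau_{e^tv}\sigma_t$ and, for $t\geq0$ and $|v|,|w|\leq2$,
\begin{equation}\label{eq:lip}
  d(\sigma_tg,\sigma_t\tilde g)\leq e^td(g,\tilde g),\qquad d(\tau_vg,\tau_w\tilde g)\leq2|v-w|+14\,d(g,\tilde g) \enspace .
\end{equation}
The set $\lin g=\{v\mid\tau_{sv}g=g,\ \forall s\in\R\}$ is a subspace on which $g$ is linear. The sets $\cL_k=\{g\in\cL\mid\dim\lin g\geq k\}$ are closed, and $\cL_{n+1}=\emptyset$. The distance to the empty set is $+\infty$. We call {\em cones} the positively homogeneous elements of $\cL$.

\begin{lemma}\label{lem:cones}
\begin{enumerate}
\item If $h,H$ are cones and $\tau_vh=\tau_wH$, then $h=H$ and $v-w\in\lin h$.
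\item If $H_m\in\cL_k$ are cones, $v_m\perp\lin H_m$ and $|v_m|\to\infty$, then every cluster point of $\tau_{v_m}H_m$ lies in $\cL_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The function $h-H$ is bounded and positively homogeneous, hence zero. So $\tau_{v-w}h=h$. This extends to positive multiples of $v-w$ by homogeneity, and to negative multiples by inverting the translation.

(2) Let $u_m=v_m/|v_m|$ and $c=1+s/|v_m|$. For fixed $s$ and $z$,
\[
  H_m(v_m+su_m+z)=cH_m(v_m+z/c)=H_m(v_m+z)+sH_m(u_m)+o(1) \enspace .
\]
Along a subsequence, the lineality space of the cluster point thus contains the limit of $u_m$. It also contains the limit of $\lin H_m$, which is orthogonal to it.
\end{proof}

For a cone $H$ and vectors $v,w\perp\lin H$, each of norm $0$ or $1$, let
\[
  C(H,v,w)=\{p\in P\mid p=H\text{ on }\lin H,\ \ip{p}{v}\geq H(v),\ \ip{p}{w}\leq H(w)\} \enspace .
\]
This set is nonempty. To see this, apply~\eqref{eq:two} to $H$ and to the weak norm $u\mapsto\sup_z(H(z+u)-H(z))$, which is at most $q$ and equals $H$ on $\lin H$. The next lemma is the only place where the shape of the boundary of $P$ matters.

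\begin{lemma}\label{lem:wedge}
Let $p\in P$, let such a triple $(H,v,w)$ vary along an ultrafilter, and put $r=|v-w|$. Assume that
\begin{itemize}
\item[(W1)] $\ip{p}{u}-H(u)\to0$ uniformly over the unit vectors $u\in\lin H$;
\item[(W2)] $\lim\,(\ip{p}{v}-H(v))\geq0\geq\lim\,(\ip{p}{w}-H(w))$;
\item[(W3)] if $0<r\to0$, then $\lim\,(\ip{p}{v-w}-H(v)+H(w))/r\geq0$.
\end{itemize}
Then $\dist(p,C(H,v,w))\to0$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the convex set of all $p\in\R^n$ satisfying (W1)--(W3). We claim that every $p\in\Gamma$ can be moved by $o(1)$ so as to satisfy the linear constraints that define $C(H,v,w)$. First add a vector of $\lin H$ to obtain the equalities. If $\lim r>0$, a small positive multiple of $v-w$ then gives both inequalities. If $r\to0$, we may assume $|v|=|w|=1$. When $r>0$, add a small multiple of $(v-w)/r$ to get $\ip{p}{v}-H(v)\geq\ip{p}{w}-H(w)$; when $r=0$ this already holds. Adding a multiple of $v+w$ shifts these two numbers equally, and by (W2) a small shift places $0$ between them. This proves the claim.

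Now choose a point in each set $C(H,v,w)$, and let $p^*\in\Gamma\cap P$ be the limit of these points. If $p^*=p$, we are done. Otherwise, each point of the open segment $(p,p^*)$ lies in $\Gamma$ and in the interior of $P$. By the claim, its distance to $C(H,v,w)$ tends to $0$. Such points come arbitrarily close to $p$.
\end{proof}

\subsubsection*{Frames}
Let $X=\R^n\times\mathbb N$. The {\em trajectory} of $x=(v,m)$ is
\[
  \gamma_x(t)=\tau_{e^{t-m}v}f\in\cL \enspace ,\quad t\geq0 \enspace .
\]
It satisfies $\gamma_x(t+s)=\sigma_s\gamma_x(t)$.

When a pair $(\cU,\cV)$ of ultrafilters on $X$ is given, limits and the word ``eventually'' refer to the ultrafilter on $X\times X$ that computes $\lim_{x\to\cU}\lim_{y\to\cV}$. Each definition and argument below has a mirror image, in which $x$ and $y$ are exchanged, the limits are taken in the other order, and the inequalities on $p$ are reversed. We write only one of the two.

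A {\em frame of order $j$}, where $0\leq j\leq n+1$, consists of functions $T\leq E$ from $X$ to $\R_+$, a stable map $\rho:X\times X\to[0,4]$, and a precision $\eta\in(0,1]$. The interval $[T(x),E(x)]$ is the time window in which $\gamma_x$ is observed. Writing $g_x=\gamma_x(T(x))$, we require:
\begin{itemize}
\item[(F1)] $\rho(x,y)\geq d(g_x,g_y)+e^{T(x)-E(x)}+e^{T(y)-E(y)}$;
\item[(F2)] if $\rho(\cU,\cV)=0$, then $g:=\lim_{\cU}g_x=\lim_{\cV}g_y$ is lexicographically smooth, and $h:=g'(0;\cdot)=\lim_{t\to\infty}\sigma_tg$ lies in $\cL_j$.
\end{itemize}
A pair with $\rho(\cU,\cV)=0$ is called {\em critical}. For such a pair, the letters $g$ and $h$ always have the meaning given in (F2).

Consider a critical pair, a vector $v$, and a time $t=t(x,y)$ with $t-T(x)\to\infty$. We say that $x$ {\em follows $v$ until $t$} if
\[
  \lim_{R\to\infty}\ \lim_{x\to\cU}\lim_{y\to\cV}\ \max_{T(x)+R\leq s\leq t}d\big(\gamma_x(s),\tau_{e^{s-t}v}h\big)=0 \enspace .
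\]
If this holds for $v=0$, or equivalently for some $v\in\lin h$, then $x$ is {\em quiet until $t$}. We say that $x$ {\em departs along $v$} if it follows $v$ until some $t$ with $E(x)-t\to\infty$. A form $p\in P$ is {\em correct} for the pair if
\begin{itemize}
\item $p=h$ on $\lin h$;
\item $\ip{p}{v}\geq h(v)$ whenever $x$ departs along $v$;
\item $\ip{p}{w}\leq h(w)$ whenever $y$ departs along $w$.
\end{itemize}
The correct forms make up a convex set. Our aim is a stable kernel that is correct at every critical pair.

The first step adapts Baire's construction of a separately continuous function with a prescribed diagonal. Let $\ell=\max(0,-\frac12\log\rho)$. For $G\in\cL$ and $\nu\geq1$, set
\[
  \hat H(x,y)=\sigma_{\ell}g_x,\qquad D(x,y)=\max_{\nu\leq t\leq\max(\nu,\ell)}d(\sigma_tg_x,G) \enspace .
\]

\begin{lemma}\label{lem:estimate}
The maps $\hat H$ and $D$ are stable. At a critical pair, their values are $h$ and $\sup_{t\geq\nu}d(\sigma_tg,G)$, and $x$ is quiet until $T(x)+\ell$.
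\end{lemma}

\begin{proof}
Both maps are continuous functions of $(\rho,g_x)$ for $\rho>0$, which settles the pairs that are not critical. At a critical pair, $\ell\to\infty$. By (F1) and~\eqref{eq:lip}, eventually $d(\sigma_tg_x,\sigma_tg_y)\leq\sqrt\rho$ for $0\leq t\leq\ell$. For fixed $x$, (F1) bounds $\ell$ independently of $y$, and $g_y\to g$ along $\cV$. Hence $d(\sigma_tg_y,\sigma_tg)$ and $d(\sigma_tg_x,\sigma_tg)$ tend to $0$ uniformly for $0\leq t\leq\ell$. The same holds in the other order, and all the assertions follow.
\end{proof}

\subsubsection*{Labels and their children}
Fix a frame of order $j\leq n$. For each $k\in\{j,\dots,n\}$, cover $\cL\setminus\cL_{k+1}$ by countably many open balls, with centers $G$ and radii $\delta/2$, such that
\begin{equation}\label{eq:margin}
  \delta\leq\eta,\qquad d(G,\cL_{k+1})>5\delta \enspace .
\end{equation}
List these balls by an index $\nu\geq1$, so that each appears infinitely often. A {\em label} is a pair $(k,\nu)$, and $k$ is its {\em rank}. We now attach several objects to a label.

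\emph{The weight.} Let $\chi(x,y)\in[0,1]$ be a continuous function of $(\rho,D)$ that equals $1$ when $\rho=0$ and $D\leq\delta/2$, and that vanishes unless
\begin{equation}\label{eq:active}
  \rho<\eta e^{-2\nu}\quad\text{and}\quad D<\delta \enspace .
\end{equation}
It is stable. By (F1), for each $x$ there are only finitely many labels for which $\chi(x,\cdot)$ is not identically zero.

\emph{The guess.} Let $\cH$ be the compact set of cones $H\in\cL_k$ with $d(H,G)\leq\delta$. On $\cH$, the space $\lin H$ has dimension exactly $k$, and therefore depends continuously on $H$. A triple $(H,v,t)$ is {\em admissible} for $x$ if $H\in\cH$, $v$ is a unit vector orthogonal to $\lin H$, $T(x)+\nu\leq t\leq E(x)$, and
\begin{equation}\label{eq:admissible}
  d\big(\gamma_x(s),\tau_{e^{s-t}v}H\big)\leq3\delta \enspace ,\quad\forall s\in[T(x)+\nu,t] \enspace .
\end{equation}
These triples form a compact set. If it is nonempty, choose a triple $(H_x,v_x,T'(x))$ that minimizes the cost
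\[
  d(\gamma_x(t),\tau_vH)+e^{T(x)-t}+e^{t-E(x)} \enspace ,
\]
and put $E'(x)=\min(E(x),2T'(x)-T(x))$. Note that $e^{T'(x)-E'(x)}$ is at most the minimal cost. If there is no admissible triple, put $T'(x)=E'(x)=T(x)$, and let $v_x$ be any unit vector. Write $g'_x=\gamma_x(T'(x))$.

\emph{The constraint.} Define the stable map
\[
  \zeta(x,y)=(\rho,\hat H,a,v_x,b,v_y),\qquad a=d(g'_x,\tau_{v_x}\hat H)+e^{T'(x)-E'(x)} \enspace ,
\]
where $b=d(g'_y,\tau_{v_y}\hat H)+e^{T'(y)-E'(y)}$. It takes values in $Z=[0,4]\times\cL\times([0,2]\times S^{n-1})^2$, which carries the sum metric. A point $\zeta=(\theta,H,a,v,b,w)$ of $Z$ is {\em exact} if $\theta=0$ and $H\in\cH$. In that case, put $\bar v=v$ if $a=0$ and $v\perp\lin H$, and $\bar v=0$ otherwise. Define $\bar w$ from $(b,w)$ in the same way. Let
\[
  \Phi(\zeta)=C(H,\bar v,\bar w)\ \text{ if $\zeta$ is exact},\qquad\Phi(\zeta)=P\ \text{ otherwise} \enspace .
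\]
Let $Z_0$ be the closed set of exact points with $\bar v=\bar w\neq0$, and let $\Delta(\zeta)=\min(1,\dist(\zeta,Z_0))$. Since $\rho>0$ on $X\times X$, no point $\zeta(x,y)$ lies in $Z_0$.

\emph{The child.} The {\em child} of the label is $(T',E',\rho',\eta')$, where $\eta'=\eta/\nu$ and
\[
  \rho'(x,y)=\Delta(\zeta(x,y))+d(g'_x,g'_y)+e^{T'(x)-E'(x)}+e^{T'(y)-E'(y)} \enspace .
\]
We have $\rho'(\cU,\cV)=0$ if and only if $\zeta(\cU,\cV)\in Z_0$. In that case the pair is critical for the original frame, $\zeta(\cU,\cV)=(0,h,0,v,0,v)$ for a unit vector $v\perp\lin h$, and $g'_x\to\tau_vh$. This limit is lexicographically smooth. Its derivative at $0$ is $h_1=h'(v;\cdot)$, and
\begin{equation}\label{eq:child}
  \lin h_1\supset\lin h+\R v,\qquad h_1=h\ \text{ on }\lin h\cup\{v\} \enspace .
\end{equation}
So the child is a frame of order $k+1$.

\begin{lemma}\label{lem:guess}
Let $(\cU,\cV)$ be critical, and consider a label of rank $\dim\lin h$ with $\chi(\cU,\cV)>0$. Then every element of $\Phi(\zeta(\cU,\cV))$ is correct.
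\end{lemma}

\begin{proof}
We have $\sup_{s\geq\nu}d(\sigma_sg,G)<\delta$. Hence $h\in\cH$, and $\zeta(\cU,\cV)$ is exact with second coordinate $h$. This gives the equalities on $\lin h$.

Suppose that $x$ departs along $v\notin\lin h$, with time $t$. We may project $v$ orthogonally to $\lin h$. By~\eqref{eq:lip}, we may also shift $t$ by a constant, so that $|v|=1$. It suffices to show that $v_x\to v$ and $a\to0$.

The triple $(h,v,t)$ is eventually admissible. Indeed, \eqref{eq:admissible} holds on $[T(x)+R,t]$ for some large $R$, because $x$ follows $v$. It holds on $[T(x)+\nu,T(x)+R]$ because $d(\sigma_sg,h)<2\delta$ for $s\geq\nu$. The cost of this triple tends to $0$, and hence so does the cost of $(H_x,v_x,T'(x))$.

By Lemma~\ref{lem:cones}(2) and~\eqref{eq:margin}, there is $R_0>0$ such that $d(\tau_{e^{R_0}u}H,G)>5\delta$ for all $H\in\cH$ and all unit $u\perp\lin H$. Let $t_1\leq t_2$ be the times of our two triples. Since the earlier one has cost tending to $0$, we get $\lim d(\gamma_x(t_1+R_0),G)\geq5\delta$. If $t_2-t_1\to\infty$, admissibility of the later one bounds the same limit by $4\delta$. Therefore $T'(x)-t$ has a finite limit $c$, and $\tau_{v_x}H_x\to\tau_{e^cv}h$. By Lemma~\ref{lem:cones}(1), $H_x\to h$ and $\lim v_x-e^cv\in\lin h$. Both $v$ and $\lim v_x$ are unit vectors orthogonal to $\lin h$, so they are equal. Since $\hat H\to h$, it follows that $a\to0$.
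\end{proof}

\subsubsection*{The correction attached to a label}
The map $\Phi$ is lower semicontinuous on $Z\setminus Z_0$. This follows from Lemma~\ref{lem:wedge}, because each constraint is imposed on a closed subset of $Z$, and the case (W3) arises only when the limit is in $Z_0$. For $\zeta\notin Z_0$ and $p\in P$, put $\alpha(\zeta)=\eta'\Delta(\zeta)^2/4$ and
\[
  M(\zeta,p)=\alpha(\zeta)+\sup_{\zeta^*\in Z}\Big\{\dist(p,\Phi(\zeta^*))-\frac{\dist(\zeta,\zeta^*)}{\alpha(\zeta)}\Big\} \enspace .
\]
This function is continuous, is $1$-Lipschitz in $p$, and exceeds $\dist(p,\Phi(\zeta))$. So the closure of $\{p^*\in\Phi(\zeta)\mid|p^*-p|<M(\zeta,p)\}$ is nonempty, convex and lower semicontinuous in $(\zeta,p)$. By Michael's theorem~\cite{Mic56}, a lower semicontinuous map from a metric space to the nonempty closed convex subsets of $\R^n$ has a continuous selection. We obtain a continuous map $\Psi$ on $(Z\setminus Z_0)\times P$ with
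\begin{equation}\label{eq:Psi}
  \Psi(\zeta,p)\in\Phi(\zeta),\qquad|\Psi(\zeta,p)-p|\leq M(\zeta,p) \enspace .
\end{equation}

We shall twice need to prove that $M(\zeta(x,y),p)\to0$ in a situation where $\alpha\to0$. Call {\em witness} an exact point $\zeta^*$ within distance $2\alpha$ of $\zeta(x,y)$. As $P$ has diameter at most $2$, only witnesses give positive terms in the supremum. It is therefore enough to check (W1)--(W3) for the triple $(H,\bar v,\bar w)$ of an arbitrary witness depending on $(x,y)$.

The following computation serves for (W3). Suppose that $\bar v$ and $\bar w$ are nonzero and that $r=|\bar v-\bar w|<1$. Then $\dist(\zeta^*,Z_0)\leq r$, so $\Delta\leq2\alpha+r\leq\Delta/2+r$. Thus $r>0$ and $\dist(\zeta,\zeta^*)\leq2r^2$. In particular, $g'_x$ and $g'_y$ are within $O(r^2)$ of $\tau_{\bar v}H$ and $\tau_{\bar w}H$, respectively. Put $u=(\bar v-\bar w)/r$ and $L=\log(1/r)$. By~\eqref{eq:lip}, with absolute constants,
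\begin{gather}
  d\big(\sigma_sg'_x,\ \tau_{e^{s-L}u}\,\sigma_sg'_y\big)=O(r)\quad\text{for }0\leq s\leq L \enspace ,\label{eq:chord1}\\
  (H(\bar v)-H(\bar w))/r=(\sigma_Lg'_y)(u)+O(r) \enspace ,\label{eq:chord2}\\
  E'-T'\geq2L-\log2\quad\text{at $x$ and at $y$} \enspace .\label{eq:chord3}
\end{gather}

\begin{lemma}\label{lem:thin}
Suppose that $\zeta(\cU,\cV)\in Z_0$, and that $p$ is correct for $(\cU,\cV)$ in the child frame. Then $p\in\Phi(\zeta(\cU,\cV))$, and $M(\zeta(x,y),p)\to0$ in both orders.
\end{lemma}

\begin{proof}
Write $\zeta(\cU,\cV)=(0,h,0,v,0,v)$. By~\eqref{eq:child}, $p=h$ on $\lin h\cup\{v\}$. This gives the first assertion. It also gives (W1) and (W2), since $\alpha\to0$ and the witnesses tend to $\zeta(\cU,\cV)$.

Assume that $0<r\to0$. For fixed $x$, \eqref{eq:chord3} bounds $L$ independently of $y$. So in~\eqref{eq:chord1} and~\eqref{eq:chord2} we may replace $g'_y$ by its limit $\tau_vh$, at the price of an error $o(1)$. Recall that $\sigma_s\tau_vh\to h_1$ as $s\to\infty$. By~\eqref{eq:chord1} and~\eqref{eq:chord3}, $x$ departs along $u_\infty=\lim u$ in the child frame, with time $T'(x)+L$. Hence $\ip{p}{u_\infty}\geq h_1(u_\infty)$, and by~\eqref{eq:chord2} this is (W3).
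\end{proof}

A {\em chain} is a nonempty finite sequence of labels. The first is a label of the given frame, and each further one is a label of the child of its predecessor. Orders increase along a chain, so its length is at most $n+1$. A chain is {\em active} at $(x,y)$ if all its weights are positive there; only finitely many chains are. Let $\mu_k(x,y,p)$ be the maximum of $M(\zeta(x,y),p)$, computed for the last label, over the active chains whose first label has rank $k$. Put $\mu_k=0$ if there is no such chain. This function is $1$-Lipschitz in $p$.

Infinitely many labels of small rank may be met on the way to a critical pair. The next lemma shows that they do not disturb a form which is already correct.

\begin{lemma}\label{lem:inertia}
Let $(\cU,\cV)$ be critical, let $p$ be correct, and let $k<\dim\lin h$. Then $\mu_k(x,y,p)\to0$ in both orders.
\end{lemma}

\begin{proof}
We may assume that a maximizing chain eventually exists, and that its length $m$ is constant. Denote the data of its $i$th label by $\nu_i,G_i,\delta_i$, and the child of this label by $(T_i,E_i,\rho_i,\eta_i)$. The index $0$ refers to the given frame. The chain depends on $(x,y)$.

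\emph{Step 1: the first label.} Since $h\in\cL_{k+1}$, every label of rank $k$ has $d(h,G)>5\delta$. By Lemma~\ref{lem:estimate}, the weight of any fixed label of rank $k$ is eventually zero. Hence $\nu_1\to\infty$, and $\eta_i\to0$ for all $i\geq1$. By~\eqref{eq:active}, we have $\nu_1\leq\ell$, so $x$ is quiet until $T(x)+\nu_1$. The bound $D<\delta_1$ then gives $5\delta_1<d(h,G_1)\leq\delta_1+o(1)$. Thus $\delta_1\to0$ and $G_1\to h$.

\emph{Step 2: the trajectory of $y$.} For fixed $x$, the index $\nu_1$ is bounded, so the first label is constant for $\cV$-almost all $y$. Then $T_1(y)-T(y)$ has a finite limit along $\cV$. Otherwise \eqref{eq:admissible} would give $d(\sigma_sg,G_1)\leq4\delta_1$ for all $s\geq\nu_1$, contradicting $d(h,G_1)>5\delta_1$. By the definition of $E_1$, the limit of $E_1(y)-T(y)$ along $\cV$ is finite too. Recall that $g_y\to g$ and $\nu_1\to\infty$. Therefore, if $y$ eventually has an admissible triple for the first label, then
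\begin{equation}\label{eq:settled}
  \gamma_y\to h\quad\text{uniformly on }[T_1(y),E_1(y)] \enspace .
\end{equation}
This interval contains all the later windows $[T_i(y),E_i(y)]$.

\emph{Step 3: the trajectory of $x$.} We show by induction on $i\leq m$ that $\delta_i\to0$, that $G_i\to h$, and that $x$ is quiet until $T_{i-1}(x)+\nu_i$. Step 1 is the case $i=1$. Assume the claim for some $i<m$. By~\eqref{eq:active}, $\rho_i<\eta_ie^{-2\nu_{i+1}}$. By (F1), $E_i-T_i>2\nu_{i+1}$ at $x$ and at $y$, so both points have admissible triples for the $i$th label. In particular~\eqref{eq:settled} holds. It follows from (F1) and~\eqref{eq:lip} that $\gamma_x\to h$ uniformly on $[T_i(x),T_i(x)+\nu_{i+1}]$. Since $\delta_{i+1}\leq\eta_i\to0$, the second bound in~\eqref{eq:active} gives $G_{i+1}\to h$.

It remains to fill the gap $[T_{i-1}(x)+\nu_i,T_i(x)]$. By~\eqref{eq:admissible} and the induction hypothesis, $x$ follows some $v$ until $T_i(x)$, namely the limit of its guesses for the $i$th label. As $\gamma_x(T_i(x))\to h$, we get $\tau_vh=h$. So $v\in\lin h$, and the claim holds for $i+1$.

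\emph{Step 4: the last label.} Here $\alpha\leq\eta_m\to0$. Let $(H,\bar v,\bar w)$ come from a witness. By Step 3, $H\to h$. Limits of unit vectors of $\lin H$ lie in $\lin h$, so (W1) holds.

If $\bar v\neq0$, then $a\to0$. Hence $x$ has an admissible triple, and $E_m(x)-T_m(x)\to\infty$. By Step 3 and~\eqref{eq:admissible}, $x$ departs along $v=\lim\bar v$, with time $T_m(x)$. So $\ip{p}{v}\geq h(v)$. If $\bar w\neq0$, then $b\to0$. Hence the windows of $y$ are nontrivial, \eqref{eq:settled} applies, and $\tau_wh=h$ for $w=\lim\bar w$. So $w\in\lin h$ and $\ip{p}{w}=h(w)$. This proves (W2).

Finally, suppose that $0<r\to0$. Then $v=w\in\lin h$, so $x$ is quiet until $T_m(x)$. By~\eqref{eq:chord3} and~\eqref{eq:settled}, $\gamma_y(T_m(y)+s)\to h$ uniformly for $0\leq s\leq L$. By~\eqref{eq:chord1} and~\eqref{eq:chord3}, $x$ departs along $u_\infty=\lim u$, with time $T_m(x)+L$. Hence $\ip{p}{u_\infty}\geq h(u_\infty)$, and by~\eqref{eq:chord2} this is (W3).
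\end{proof}

\begin{proposition}\label{prop:kernel}
For every frame of order $j$ and every stable map $K_0:X\times X\to P$, there is a stable map $K:X\times X\to P$ such that $K(\cU,\cV)$ is correct at every critical pair, and
\begin{equation}\label{eq:bound}
  |K(x,y)-K_0(x,y)|\leq c_j\max_{j\leq k\leq n}\mu_k(x,y,K_0(x,y)) \enspace ,
\end{equation}
where $c_j$ depends only on $j$ and $n$, and an empty maximum is $0$.
\end{proposition}

\begin{proof}
We use descending induction on $j$. A frame of order $n+1$ has no critical pair, and we take $K=K_0$. Let $j\leq n$ and $c=\max_{i>j}c_i$. Starting from $K^{n+1}=K_0$, we construct stable maps $K^n,\dots,K^j$ with values in $P$, such that $K^k$ is correct at the critical pairs with $\dim\lin h\geq k$.

Suppose that $K^{k+1}$ has been constructed. For each label $(k,\nu)$, apply the induction hypothesis to its child and to $K^{k+1}$, and call the result $K'_\nu$. Put $K_\nu=\Psi(\zeta,K'_\nu)$. Then $K_\nu$ is stable, and $K_\nu(\cU,\cV)\in\Phi(\zeta(\cU,\cV))$ for every pair. When $\zeta(\cU,\cV)\notin Z_0$, this follows from the continuity of $\Psi$. When $\zeta(\cU,\cV)\in Z_0$, it follows from Lemma~\ref{lem:thin} and~\eqref{eq:Psi}, which show that both iterated limits equal $K'_\nu(\cU,\cV)$. Denoting the weight of $(k,\nu)$ by $\chi_\nu$, define
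\[
  K^k=K^{k+1}+\sum_{\nu\geq1}\lambda_\nu\,(K_\nu-K^{k+1}),\qquad\lambda_\nu=\chi_\nu\prod_{i<\nu}(1-\chi_i) \enspace .
\]
At each $(x,y)$, this is a finite convex combination of points of $P$. By~\eqref{eq:Psi}, we have $|K_\nu-K^{k+1}|\leq M(\zeta,K^{k+1})+2|K'_\nu-K^{k+1}|$. Together with~\eqref{eq:bound} for the children, this yields
\begin{equation}\label{eq:step}
  |K^k-K^{k+1}|\leq(2c+1)\,\mu_k(x,y,K^{k+1}(x,y)) \enspace .
\end{equation}

Fix a pair $(\cU,\cV)$. If it is not critical, then by~\eqref{eq:active} only finitely many labels contribute to either iterated limit of $K^k$, so the two limits agree.

Suppose that the pair is critical and that $\dim\lin h\leq k$. One of the listed balls contains $h$, and it is listed infinitely often. By Lemma~\ref{lem:estimate}, $\chi_\nu(\cU,\cV)=1$ for some $\nu$. Since $\sum_{i>\nu}\lambda_i\leq1-\chi_\nu$, again only finitely many labels contribute, and the two limits agree. Their common value is a convex combination of forms $K_i(\cU,\cV)$ with $\chi_i(\cU,\cV)>0$. If $\dim\lin h=k$, it is correct by Lemma~\ref{lem:guess}.

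Suppose finally that the pair is critical and that $\dim\lin h>k$. Then $p=K^{k+1}(\cU,\cV)$ is correct. By~\eqref{eq:step} and Lemma~\ref{lem:inertia}, both iterated limits of $K^k$ equal $p$.

This completes the construction. By (F2), $K=K^j$ is correct at all critical pairs. Since each $\mu_k$ is $1$-Lipschitz in $p$, at most $n+1$ applications of~\eqref{eq:step} give~\eqref{eq:bound}.
\end{proof}

\subsection{Representation of lexicographically smooth nonexpansive functions}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $q$ be a weak Minkowski norm on $\R^n$ such that $P$ is strictly convex. For $f:\R^n\to\R$, the following are equivalent:
\begin{enumerate}
\item $f$ is positively homogeneous, nonexpansive and lexicographically smooth;
\item $f$ has a saddle representation~\eqref{eq:saddle} by a compact game $\pi:A\times B\to P$;
\item $f$ is the value in mixed actions of a compact game $\pi:A\times B\to P$.
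\end{enumerate}
For an arbitrary weak Minkowski norm on $\R^n$, the equivalence holds if, in {\rm(2)} and {\rm(3)}, one asks for a game $\pi:A\times B\to U$ for every neighborhood $U$ of $P$.
\end{theorem}

\begin{proof}
A pure saddle point is a mixed one, so (2) implies (3). Passing to the mixed extension shows that (3) implies (2). Formula~\eqref{eq:saddle} gives homogeneity and nonexpansiveness, so (2) implies (1) by Lemma~\ref{lem:Mills}.

Assume (1), and rescale $f$ and $q$ so that $P$ lies in the unit ball. For $x=(v,m)$ and $y=(w,m')$ in $X$, put
\[
  T(x)=0,\quad E(x)=2m,\quad\rho(x,y)=d(\gamma_x(0),f)+d(\gamma_y(0),f)+e^{-2m}+e^{-2m'} \enspace .
\]
With $\eta=1$, this is a frame of order $0$, and $g=h=f$ at its critical pairs. Apply Proposition~\ref{prop:kernel} to a constant $K_0$, and let $K$ be the result. For each $v\in\R^n$, let $\cU_v$ be a nonprincipal ultrafilter containing $\{v\}\times\mathbb N$. The pair $(\cU_v,\cU_w)$ is critical. By the definition of the trajectories, $x$ departs along $v$ with time $m$, and $y$ departs along $w$ with time $m'$. Hence the extension of $K$ to $\beta X\times\beta X$ satisfies~\eqref{eq:criterion} with $a_v=b_v=\cU_v$. Lemma~\ref{lem:criterion} gives (2).

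For a general $q$, every neighborhood of $P$ contains a finite intersection of closed Euclidean balls that has $P$ in its interior. This intersection is strictly convex, and we apply the first part to its support function. Conversely, a function that is nonexpansive for $q+\varepsilon|\cdot|$ for all $\varepsilon>0$ is nonexpansive for $q$.
\end{proof}

In particular, the value functions of compact games are exactly the Lipschitz, positively homogeneous, lexicographically smooth functions. For the $\ell^r$ norms with $1<r<\infty$, the game can be chosen without any increase of the Lipschitz constant. The next example shows that the hypothesis on $P$ in the first part of the theorem cannot simply be dropped.

\begin{example}\label{ex:loss}
Let $\varphi:\R/2\pi\mathbb Z\to[1,2]$ be $1$-Lipschitz, with no right derivative at $0$. Let $\kappa$ be a smooth probability density supported in $[-1,1]$. For $\lambda\in[0,1]$ and $\xi\in\R^2$, put
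\[
  h_\lambda(\xi)=|\xi|\Big(\lambda+\int\varphi(\arg\xi+\lambda\theta)\,\kappa(\theta)\,d\theta\Big) \enspace .
\]
This is nondecreasing in $\lambda$, and smooth where $\lambda>0$ and $\xi\neq0$. Define $f$ on $\R^4$ by $f(t,s,\xi)=0$ for $s\leq0$, and by
\[
  f(t,s,\xi)=\min\{h_\lambda(\xi),\,s\lambda\},\qquad\lambda=\frac{s}{|t|+s} \enspace ,\quad\text{for }s>0 \enspace .
\]
Then $f$ is positively homogeneous and nondecreasing in $s$. It is Lipschitz, because $|\xi|\leq s$ wherever the first term is the smaller one.

It is also lexicographically smooth. Where $s>0$, this follows by composition, the derivative of $(\lambda,\xi)\mapsto h_\lambda(\xi)$ at $(\lambda,0)$ being $h_\lambda$. At points with $s=0$ and $t\neq0$, the derivative of $f$ is zero. Near points with $s=t=0$ and $\xi\neq0$, the function is semialgebraic. At the origin, its derivative is $f$ itself.

Let $q(u)=\sup_z(f(z+u)-f(z))$. All the forms in $P$ are then nondecreasing in $s$. Suppose that a compact game $\pi:A\times B\to P$ is a saddle representation of $f$. Put $x_s=(1,s,0)$, so that $f(x_s)=0$, and identify $v\in\R^2$ with $(0,0,v)$. Let $a_{s,v}$ and $b_{s,v}$ be the actions built in the proof of Lemma~\ref{lem:Mills} at $x_s$. For $0<s<s'$, monotonicity in $s$ shows that $b_{s',w}$ is also optimal at $x_s$, and that $a_{s,v}$ is also optimal at $x_{s'}$. The same proof then gives
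\[
  \ip{\pi(a_{s,v},b_{s',w})}{v}\geq h_{s/(1+s)}(v),\qquad\ip{\pi(a_{s,v},b_{s',w})}{w}\leq h_{s'/(1+s')}(w) \enspace .
\]
Passing to cluster points, first as $s\to0$ and then as $s'\to0$, we obtain~\eqref{eq:criterion} for $h_0$. By Lemmas~\ref{lem:criterion} and~\ref{lem:Mills}, $h_0$ has directional derivatives everywhere. This contradicts the choice of $\varphi$.
\end{example}

\section{Applications}

Let $\mathbf 1=(1,\dots,1)\in\R^n$, with $n\geq2$. A map $F:\R^n\to\R^n$ is {\em additively homogeneous} if $F(x+\lambda\mathbf 1)=F(x)+\lambda\mathbf 1$ for all $\lambda\in\R$. We call it {\em uniformly monotone} if, for some $\varepsilon>0$,
\[
  F_i(x+u)\geq F_i(x)+\varepsilon\sum_{j=1}^nu_j \enspace ,\quad\forall x\in\R^n,\ \forall u\in\R^n_+,\ \forall i \enspace .
\]
Lexicographic smoothness of a map refers to its coordinates.

\subsection{Representation of payment-free Shapley operators}

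Following~\cite{AGH18}, call $F$ {\em payment-free} if it is monotone, additively homogeneous and positively homogeneous. Its coordinates are then nonexpansive for $q(u)=\max_ju_j$, for which $P$ is the simplex. By Theorem~\ref{thm:skeleton}, $F$ is the operator of a game with simultaneous moves and pure saddle points in which each transition involves at most two states. Moreover, a closed set of transitions that serves for all such $F$ must contain every lottery on two states. For compact games, we obtain the following.

\begin{corollary}\label{cor:free}
A map $F:\R^n\to\R^n$ has the form~\eqref{eq:Shapley}, with zero payments and with transition probabilities bounded below by a positive constant, if and only if it is payment-free, uniformly monotone and lexicographically smooth. The game can then be chosen so that both players have pure optimal actions for every $x$.
\end{corollary}

\begin{proof}
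Lexicographic smoothness is necessary by Lemma~\ref{lem:Mills}, and the other conditions are clearly necessary. Conversely, $F_i(x)-\varepsilon\sum_jx_j$ is monotone, so $F_i$ is nonexpansive for
\[
  q_\varepsilon(u)=\varepsilon\sum_ju_j+(1-n\varepsilon)\max_ju_j \enspace .
\]
The associated set $P$ consists of the stochastic vectors with entries at least $\varepsilon$. Restrict $F_i$ to $\mathbf 1^\perp$, and identify the linear forms on this space with the vectors whose entries sum to $1$. Those with entries at least $\varepsilon/2$ form a neighborhood of $P$. Theorem~\ref{thm:main} gives a saddle representation on $\mathbf 1^\perp$ with forms in this neighborhood. It extends to $\R^n$ by additive homogeneity.
\end{proof}

\subsection{Representation of Shapley operators with payments}

Payments can be treated as the coefficients of one more variable.

\begin{corollary}\label{cor:pay}
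A map $F:\R^n\to\R^n$ has the form~\eqref{eq:Shapley}, with transition probabilities bounded below by a positive constant, if and only if it is additively homogeneous and uniformly monotone, and $(x,t)\mapsto|t|F(x/|t|)$ extends to a Lipschitz, lexicographically smooth map on $\R^{n+1}$.
\end{corollary}

\begin{proof}
Given the game, the function $(x,t)\mapsto\val\{tr_i^{ab}+\sum_jP_{ij}^{ab}x_j\}$ is Lipschitz, and it is lexicographically smooth by Lemma~\ref{lem:Mills}. Its composition with $(x,t)\mapsto(x,|t|)$ is the required extension. Conversely, each coordinate of the extension is positively homogeneous, and it is nonexpansive for $(u,t)\mapsto q_\varepsilon(u)+N|t|$ for some $N$. Apply Theorem~\ref{thm:main} on $\mathbf 1^\perp\times\R$, as in the previous proof, and set $t=1$. The coefficient of $t$ is the payment.
\end{proof}

\begin{remark}
Lexicographic smoothness is no longer sufficient when uniform monotonicity is weakened to monotonicity. With $f$ as in Example~\ref{ex:loss} and $c>0$ small, the function
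\[
  \tfrac14(x_1+x_3+x_4+x_5)+c\,f(x_1-x_5,\dots,x_4-x_5)
\]
on $\R^5$ is monotone, additively and positively homogeneous, and lexicographically smooth. If it were the value of a compact game with stochastic forms, then $f$ would have a saddle representation by a compact game with forms nondecreasing in $s$, which the example excludes. We leave open the characterization of the operators~\eqref{eq:Shapley} when transition probabilities may vanish, and also the case of jointly continuous games.
\end{remark}

\end{document}
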